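\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\ERR{{\rm ERR}}
\def\Rad{{\rm Rad}}
\def\St{\mathsf{S}}
\def\eps{\varepsilon}
\def\ind{\mathbb{I}}
\def\Tunf{T_{\rm unf}}

\title{Characterizing the Gain from Data Filtering\\ for Arbitrary Data and Arbitrary Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Image-text corpora are filtered before training because many of their pairs are mismatched. Existing theory explains the benefit in specific generative models. We characterize it for arbitrary data. A fraction $\eta$ of $n$ pairs comes from an unrestricted clean distribution, and the goal is to recover the clean average score of every model in a class, which controls the excess CLIP loss. Without filtering, the error scales as $1/(\eta\sqrt n)$. Up to factors logarithmic in $n$, we prove the following. $(i)$ For kernel models, one teacher trained on the raw data yields a minimax optimal filter in polynomial time: keep the pairs on which the teacher's score most exceeds the student's. With isotropic features and more parameters than samples, its error is $1/\sqrt{\eta n}$, the rate of an oracle that knows which pairs are clean. $(ii)$ For arbitrary encoders, a single training objective with thresholded scores attains the optimal rate for a given Rademacher complexity and score variance. $(iii)$ For \emph{every} bounded model class, the minimax error is the sum of two terms, one depending only on $\eta n$ and the other only on $\eta^2n$, and a filter attains it.
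\end{abstract}

\section{Introduction}

Contrastive models such as CLIP \cite{clip} are trained on pairs collected from the web, and a large share of these pairs are unrelated. The standard remedy is to score the pairs with a trained model and to retrain on those that score well \cite{datacomp,dfn}. The scoring model can come from the same noisy pool \cite{selffilter}. Filtering then adds no information, so it is natural to ask why it helps, by how much, and which filter is best.

Pareek, Oh and Du \cite{pod} study these questions for Gaussian data, linear encoders and a linear loss. When a fraction $\eta$ of the $n$ pairs is clean, they show that teacher-based filtering improves the error from $1/(\eta\sqrt n)$ to $1/\sqrt{\eta n}$ or better. Their theorem needs $n\gtrsim d/\eta^2$ in dimension $d$, so that the teacher is already accurate. Its error metric treats the two modalities separately, and they observe that unimodal PCA also solves that task. They identify linearity as a main limitation. They leave open how to choose the threshold, and whether one training loop can achieve the gain.

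We drop the generative model and the linearity. The clean distribution is arbitrary, and the error metric controls the cross-modal part of the loss. In this generality we determine the best error that any method can achieve, and we give filters that achieve it.

\textbf{Contributions.} The following statements hold up to logarithmic factors.
\begin{itemize}
\item \emph{One teacher suffices} (Theorem~\ref{thm:kernel}). For models that are linear in fixed, arbitrary features, ranking pairs by teacher score minus student score gives a polynomial-time filter. It is minimax optimal for every feature spectrum, and it needs no accurate teacher. Ranking by the teacher's score alone can be inconsistent (Remark~\ref{rem:plain}).
\item \emph{One training objective suffices} (Theorem~\ref{thm:loop}). For general encoders, including neural networks, it is enough to ignore pairs whose current score is small. We give the threshold explicitly and prove a matching lower bound.
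\item \emph{The dependence on $\eta$ for every model class} (Theorem~\ref{thm:main}). The minimax error is $R_{\lceil\eta n\rceil}+B(\eta^2n)$. The first term is the Rademacher complexity at the size of the clean subset. The second is the cost of not knowing that subset.
\end{itemize}

\section{Related work}

The closest work is \cite{pod}, which builds on the analysis of unfiltered training in \cite{nakada}. Sun et al.\ \cite{sun} prove a gain for one-hidden-layer encoders in a sparse spiked model. Data selection has also been analyzed under weak supervision \cite{kmt} and for robust distribution learning \cite{wf}. Its value for large language models has recently been questioned \cite{bitter}. We know of no earlier distribution-free characterization for mismatched pairs.

Selecting examples by the gap between a reference model and the learner is known as \emph{learnability} scoring \cite{rho,jest}. Theorem~\ref{thm:kernel} gives an optimality guarantee for a rule of this type. The rule is also a subset version of the scale-and-project estimator of Vandermeulen and Scott \cite{vs}, who prove consistency for density estimation; see also \cite{patra}. The fact that projection onto a polytope removes most of a noise vector is familiar from differential privacy \cite{ntz}, and our rates resemble those for $\ell_1$ balls \cite{dj}. The proof of Theorem~\ref{thm:loop} adapts the covering arguments behind optimistic rates \cite{sst}.

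Theorem~\ref{thm:main} rests on duality of metric entropy. We borrow the combination of convex separation and Maurey's sampling from \cite{amst,emilman}. Hu, Peale and Reingold \cite{hpr} connect this duality to sample complexity, with bounds that match up to powers of the accuracy. Dimension-free duality is false in general \cite{oai}, so we prove a version for the particular norms that we need. Our general estimator is related to the polyhedral estimates of \cite{jn}.

\section{Setup}

\subsection{Bimodal data model}

We write $z=(x,y)$ for a pair, and $Pf=\E_{z\sim P}f(z)$.

\begin{assumption}[Corruption model]\label{ass}
The pairs $z_1,\dots,z_n$ are i.i.d.\ from $\eta P+(1-\eta)Q$. The clean law $P$ is arbitrary and unknown. We know $\eta$, and $\eta n\ge1$. We also have an independent reference sample $z'_1,\dots,z'_n$, i.i.d.\ from $Q$.
\end{assumption}

The main example is the \emph{mismatch model} of \cite{pod}, where $Q=P_X\otimes P_Y$ is the product of the clean marginals. There the reference sample costs only a constant factor in $n$, because the image of one pair and the text of another form a draw from $Q$. If only an upper bound $\eta'\ge\eta$ is known, the assumption holds for $\eta'$ with clean law $Q+(\eta/\eta')(P-Q)$. This only rescales the signal $P-Q$.

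\textbf{Notation.} Throughout,
\[
k=\lceil\eta n\rceil,\qquad m=\eta^2n,\qquad L=\log(en).
\]
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $P_A$ for the empirical law of $(z_i)_{i\in A}$, and $\widehat Q$ for that of the reference sample. We put $\Delta_i(f)=f(z_i)-f(z'_i)$. Soft thresholding is $\St_\tau(v)={\rm sign}(v)(|v|-\tau)_+$. For a set of vectors $V$, let $\Rad(V)=\E\sup_{v\in V}|\sum_i\xi_iv_i|$, where the $\xi_i$ are independent uniform signs. Suprema and selections are assumed measurable.

\subsection{Contrastive learning formulation}

A model is a score function such as $f(x,y)=\langle g(x),h(y)\rangle$. Let $\F$ be a uniformly bounded class of models. Many contrastive losses have the form
\begin{equation}\label{eq:loss}
\mathcal L(f)=-\beta\,Pf+\Lambda(f),
\end{equation}
where $\Lambda$ depends only on the marginals. The large-batch CLIP loss \cite{wi} has
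\[
\Lambda(f)=\tfrac12\,\E_x\log\E_ye^{\beta f(x,y)}+\tfrac12\,\E_y\log\E_xe^{\beta f(x,y)}.
\]
The linear loss of \cite{nakada,pod} has $\beta=1$ and $\Lambda(f)=Qf$ plus a regularizer. Mismatching preserves the marginals, so $\eta$ plays no role in estimating $\Lambda$, and we treat $\Lambda$ as known. The corruption affects only the term $Pf$.

\begin{definition}
For functions $T,T'$ on $\F$, let $\|T-T'\|_\F=\sup_{f\in\F}|T(f)-T'(f)|$. The error of an estimate $T$ is $\ERR(T)=\|T-P\|_\F$. The error of a filtered dataset $A\subseteq[n]$ is $\ERR(A)=\ERR(P_A)$.
\end{definition}

For every $\Lambda$, a minimizer $\hat f$ of $-\beta T(f)+\Lambda(f)$ over $\F$ satisfies
\begin{equation}\label{eq:excess}
\mathcal L(\hat f)-\inf_{f\in\F}\mathcal L(f)\le2\beta\,\ERR(T).
\end{equation}
So one filtered dataset serves all these losses at once. If the positive-pair term is nonlinear in the score, as in the sigmoid loss, one takes $\F$ to be the class of positive-pair losses.

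We measure the size of $\F$ by its worst-case Rademacher complexity,
\[
R_t=\frac1t\sup_{w_1,\dots,w_t}\Rad\big\{(f(w_i)-Qf)_{i\le t}:f\in\F\big\}.
\]
An oracle that knows the clean pairs has expected error $\lesssim R_k$ (Lemma~\ref{lem:clean}).

A \emph{kernel class} is $\F=\{\langle\theta,\Phi(\cdot)\rangle:\|\theta\|\le1\}$, where $\Phi$ maps pairs into the unit ball of a Hilbert space. Linear heads on frozen encoders $\phi,\psi$ correspond to $\Phi=\phi(x)\otimes\psi(y)$. Put $\mu_P=P\Phi$ and $\mu_A=P_A\Phi$, so that $\ERR(A)=\|\mu_A-\mu_P\|$. With the linear loss and the regularizer $\|\theta\|^2/2$, unconstrained training on $A$ returns $\mu_A-Q\Phi$. Here $\ERR(A)$ is exactly the parameter error of the trained model.

\section{Baseline: unfiltered contrastive learning}

Training on all the data amounts to using raw averages. We give this baseline the usual bias correction \cite{natarajan}:
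\begin{equation}\label{eq:unf}
\Tunf(f)=\widehat Qf+\frac1{\eta n}\sum_{i=1}^n\Delta_i(f).
\end{equation}
For the linear loss, the correction only rescales the unfiltered model.

\begin{proposition}\label{prop:unf}
Let $G_n=\E\|\widehat Q-Q\|_\F$. There is an absolute constant $C$ such that, for every $P$,
\[
\frac{1-\eta}{\eta}\,G_n\le\E\,\ERR(\Tunf)\le\frac2\eta\,G_n+CR_k.
\]
For a kernel class with $\Sigma={\rm Cov}_Q(\Phi)$, also $\E\,\ERR(\Tunf)^2\ge(1-\eta)^2\,{\rm Tr}(\Sigma)/(\eta^2n)$.
\end{proposition}

The proof is in Appendix~\ref{app:unf}. The baseline pays the factor $1/\eta$ for every distribution and every class.

\section{Our approach: filtering on scores and score differences}

\subsection{Kernel classes: one teacher, polynomial time}

In Algorithm~\ref{alg:kernel} the teacher is trained once, on the same data that it filters. A pair is valuable when the teacher scores it higher than the student does.

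\begin{algorithm}[h]
\caption{Teacher-based filtering by learnability.}\label{alg:kernel}
\begin{algorithmic}
\State \textbf{Step 1 (Train):} Compute the teacher $T=\widehat Q\Phi+\frac1{\eta n}\sum_i\big(\Phi(z_i)-\Phi(z_i')\big)$.
\State \textbf{Step 2 (Filter):} Start from any $A\subseteq[n]$ of size $k$. Give pair $i$ the score $\ell_i=\langle T-\mu_A,\Phi(z_i)\rangle$. While some $i\in A$ and $j\notin A$ have $\ell_j>\ell_i+4/k$, replace $i$ by $j$ and update the scores.
\State \textbf{Step 3 (Train):} Train with any loss of the form \eqref{eq:loss}, using $A$ as the positive pairs.
\end{algorithmic}
\end{algorithm}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros, and define
\[
\Psi(m)=\inf_{J\ge0}\left\{\frac{\lambda_1+\dots+\lambda_J}{m}+\sqrt{\frac{\lambda_{J+1}}{m}}\right\}.
\]

\begin{theorem}\label{thm:kernel}
(a) For every kernel class and all $P,Q$, Algorithm~\ref{alg:kernel} makes at most $13\eta n^2$ replacements, and
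\[
\E\,\ERR(A)^2\lesssim\frac{L}{\eta n}+\sqrt L\,\Psi(\eta^2n).
\]
(b) Let $\lambda_1\ge\dots\ge\lambda_D>0$ have sum at most $1$, and let $Q$ be uniform on $[0,1)^2$. There is a kernel class with this spectrum for which every estimator has
\[
\E\,\ERR\gtrsim\min\Big\{1,\ \frac1{\eta n}+\Psi(\eta^2n)\Big\}^{1/2}
\]
for some $P$ with uniform marginals. In particular, the lower bound holds in the mismatch model.
\end{theorem}

The proof is in Appendix~\ref{app:kernel}. To read the bound, consider the mismatch model with centered, isotropic, unit-norm features $\phi\in\R^d$ and $\psi\in\R^{\tilde d}$. The model has $D=d\tilde d$ parameters and $\lambda_j=1/D$. For $\eta\le1/2$, the squared errors are as follows, up to logarithms.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $n\le D$ & $D\le n\le D/\eta^2$ & $n\ge D/\eta^2$\\
\midrule
No filtering & $1/(\eta^2n)$ & $1/(\eta^2n)$ & $1/(\eta^2n)$\\
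Algorithm~\ref{alg:kernel} (worst case, optimal) & $1/(\eta n)$ & $1/(\eta\sqrt{nD})$ & $1/(\eta^2n)$\\
\bottomrule
\end{tabular}
\end{center}

We make three observations. First, when there are more parameters than samples, filtering attains the oracle rate for \emph{every} clean distribution. No separation between clean and mismatched pairs is assumed. Second, the worst-case gain fades as the model becomes small relative to the dataset. Third, the teacher need not be accurate. Suppose that $d=\tilde d$ and $\|\mu_P\|^2\asymp1/d$, which holds when the canonical correlations are of constant order. The student's relative error vanishes once $n\gg(d/\eta+1/\eta^2)L$, whereas the teacher needs $n\gg d/\eta^2$.

\begin{remark}[The student's score is needed]\label{rem:plain}
Let $\Phi$ be the one-hot vector indicating which third of the circle contains $x-y \bmod 1$. Let $P$ have uniform marginals and give the thirds masses $0.5,0.3,0.2$. As $n\to\infty$ the teacher ranks the thirds in this order. A threshold on its score either discards the last third or keeps all of the first two. In the latter case their ratio is $(1+0.5\eta)/(1-0.1\eta)$, which differs from $5/3$ for $\eta<1$. So no threshold is consistent.
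\end{remark}

\subsection{Arbitrary encoders: one training objective}

For a general class with centered scores, replace the positive-pair term of the loss by
\[
T_\tau(f)=\frac1{\eta n}\sum_{i=1}^n\Big[\St_\tau(f(z_i))-\St_\tau(f(z_i'))\Big].
\]
A pair whose current score lies in $(-\tau,\tau)$ contributes no gradient, so the model filters its own data. The effect depends on the tail of the mismatched scores, $\delta(t)=\sup_{f\in\F}Q(|f|>t)$.

\begin{theorem}\label{thm:loop}
Suppose that $Qf=0$ for all $f\in\F$, and $R_t\le R/\sqrt t$ for all $t$. For every $P$ and $\tau>0$,
\begin{equation}\label{eq:loop}
\E\,\ERR(T_\tau)\lesssim\tau+\frac R{\sqrt{\eta n}}+\frac{L^2R\sqrt{\delta(\tau/3)}}{\eta\sqrt n}+\frac{L^3R^2}{\tau\eta n}.
\end{equation}
(a) If $Qf^2\le\sigma^2$ for all $f$, then $\E\,\ERR(T_\tau)\lesssim\tau$ for
\[
\tau=\frac1{\sqrt\eta}\left(\frac{L^{3/2}R}{\sqrt n}+L\sqrt{\frac{R\sigma}{\sqrt n}}\right).
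\]
For any $0<\sigma\le R$, the best of the thresholds $0$, $\tau$ and $\infty$ is minimax optimal over such classes up to a factor $L^{3/2}$, even in the mismatch model.

(b) If $\delta(t)\le2e^{-t/\sigma}$ for all $t$, then $\tau=3\sigma\log(2/\eta)+L^{3/2}R/\sqrt{\eta n}$ gives
\[
\E\,\ERR(T_\tau)\lesssim\frac{L^2R}{\sqrt{\eta n}}+\sigma\log(2/\eta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:loop}. By \eqref{eq:excess}, the same bounds multiplied by $2\beta$ hold for the excess CLIP loss. Bounds of the form $R_t\le R/\sqrt t$ are standard for norm-constrained networks \cite{grs}. The conditions on $\sigma$ concern only the marginals. For example, centered isotropic unit embeddings in $\R^r$ have $Qf^2=1/r$, whatever networks produce them.

For our metric, this answers the two questions of \cite{pod}. A single objective achieves a $1/\sqrt\eta$ dependence, and its threshold is explicit. It attains the oracle rate when $n\le R^2/\sigma^2$. With exponential tails, it attains the oracle rate until the error falls to about the typical score of a mismatched pair.

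\subsection{The optimal error for every model class}

The previous lower bounds use specially built classes. Our most general result determines the optimal error of each class separately. It involves one further quantity.

\begin{definition}
$B(m)$ is the supremum of all $\eps\ge0$ for which there are $N\ge2$ distributions $P_1,\dots,P_N$ with
\[
\chi^2(P_i\|Q)\le\frac{\log N}{m}\quad\text{for all }i,\qquad\|P_i-P_j\|_\F\ge\eps\quad\text{for all }i\ne j.
\]
\end{definition}

Thus $B(m)$ is large when the models can tell apart many laws that are all close to $Q$. The functions $t\mapsto R_t$ and $m\mapsto B(m)$ depend only on $\F$ and $Q$.

\begin{algorithm}[h]
\caption{Filtering for an arbitrary class.}\label{alg:general}
\begin{algorithmic}
\State \textbf{Step 1 (Denoise):} Draw uniform signs $\xi_i$, and exchange $z_i$ and $z_i'$ when $\xi_i=-1$. This changes the differences to $\xi_i\Delta_i(f)$. Using only the exchanged data, choose $\tau\ge0$ and vectors $g(f)\in\R^n$ with $|g_i(f)-\xi_i\Delta_i(f)|\le\tau$ that minimize, within a factor $2$,
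\[
V=\tau+\Rad\{g(f):f\in\F\}/(\eta n).
\]
\State \textbf{Step 2 (Teach):} Undo the exchanges and set $T(f)=\widehat Qf+\frac1{\eta n}\sum_i\xi_ig_i(f)$.
\State \textbf{Step 3 (Filter):} Output a set $A$ of size $k$ that minimizes $\|P_A-T\|_\F$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every uniformly bounded class $\F$, every $Q$, and all $n,\eta$ with $\eta n\ge1$, the output $A$ of Algorithm~\ref{alg:general} satisfies
\[
\frac{R_{\lceil\eta n\rceil}+B(\eta^2n)}{48}\;\le\;\inf_T\sup_P\E\,\ERR(T)\;\le\;\sup_P\E\,\ERR(A)\;\lesssim\;L^{5/2}\Big(R_{\lceil\eta n\rceil}+B(\eta^2n)\Big).
\]
The infimum is over all estimators, including those that know $Q$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The gap between the two sides does not depend on any dimension or on the size of the class.

We draw three consequences. First, reaching error $\eps$ imposes one lower bound on $\eta n$ and another on $\eta^2n$. Up to a logarithmic change in $\eps$, the sample complexity of \emph{any} class therefore has the form $a(\eps)/\eta+b(\eps)/\eta^2$. Second, filtering matches the oracle exactly when $B(\eta^2n)\lesssim R_k$, up to logarithms. Third, comparison with Proposition~\ref{prop:unf} identifies the gain from filtering: it replaces $G_n/\eta$ by $B(\eta^2n)$, and no method can do better.

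\begin{remark}[Matching marginals]
The supremum in Theorem~\ref{thm:main} is over all $P$. Forcing $P$ to have the marginals of $Q$ can make a particular class easier. It does not make the general problem easier. Take any instance with $Q$ uniform on the circle. Map $z$ to $(x,y)=(y+z,y)$ with $y$ uniform, and map $f$ to $f(x-y)$. This gives a mismatch model with uniform marginals and the same minimax error.
\end{remark}

\section{Analysis of the filtering algorithms}

\subsection{Why an inaccurate teacher filters well}

The mismatched pairs add a noise vector $W$ to the teacher. Its squared norm is of order ${\rm Tr}(\Sigma)/m$, which can swamp the signal. Its effect on the score of any one pair is only about $\sqrt{\lambda_1/m}$. The student is an average of feature vectors of actual pairs, so $W$ reaches it only through these scores. In high dimension $\lambda_1\ll{\rm Tr}(\Sigma)$, and most of the noise is lost on the way.

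\subsection{Why thresholds suffice}

A large model can overfit by raising the scores of very many mismatched pairs, each by a tiny amount. Thresholding at $\tau$ removes this possibility at a bias of at most $\tau$. Raising a score above $\tau$ is costly: apart from the $n\delta(\tau/3)$ pairs expected by chance, the class can do so for only about $R^2/\tau^2$ pairs. This gives Theorem~\ref{thm:loop}.

For Theorem~\ref{thm:main} we approximate each model by a sequence of models drawn from growing finite sets, and we threshold the \emph{differences} of consecutive scores. Convex duality shows that such sequences exist unless many well-separated laws lie close to $Q$. Those laws are exactly what $B(m)$ measures, and they make the problem hard for every estimator.

\section{Conclusion}

The benefit of filtering does not depend on Gaussian data or linear encoders. We determined the optimal error for every model class, and gave simple filters that are minimax optimal for kernel classes and for classes of given complexity.

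Several limitations remain. Only Algorithm~\ref{alg:kernel} is shown to be efficient, and the use of Theorem~\ref{thm:loop} presumes that the training objective can be minimized. The corrupted law must be one that we can sample. Optimality is in the worst case over $P$, so structured families can admit faster rates. We do not know the correct power of the logarithm.

\appendix

\section{Lemmas}

Subtracting a constant from each model changes neither the two algorithms' outputs nor any error. So we assume throughout that $Qf=0$. Let $\G$ be the convex hull of $\F\cup(-\F)$. It has the same $R_t$ as $\F$ and induces the same distance between distributions. Put $b=\sup_{f,z}|f(z)|=R_1$.

We use three standard properties of $\Rad$. It is subadditive under sums of sets. It does not increase when coordinates are deleted. For finite $V$, it is at most $\max_{v\in V}\|v\|_2\sqrt{2\log(2|V|)}$ (Massart's lemma). In particular $tR_t$ is nondecreasing and subadditive in $t$. Also $\E|\xi_1+\dots+\xi_t|\ge\sqrt{t/2}$ by Khintchine's inequality, which we apply to $t$ copies of one point. These facts give
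\begin{equation}\label{eq:basic}
tR_t\le(t+k)R_k,\qquad R_{2k}\ge R_k/2,\qquad b\le\sqrt{2t}\,R_t.
\end{equation}

Let $I\subseteq[n]$ be the set of clean indices. Let $I^*$ be a set of size $k$ obtained from $I$ by adding or deleting $\big||I|-k\big|$ indices. Define
\[
T_{\rm cl}(f)=\widehat Qf+\frac1{\eta n}\sum_{i\in I}\Delta_i(f).
\]

\begin{lemma}[The clean part]\label{lem:clean}
Each of $\ERR(T_{\rm cl})$, $\ERR(I^*)$ and $\|\widehat Q-Q\|_\F$ has expectation $\lesssim R_k$. For a kernel class, each has second moment $\lesssim1/k$.
\end{lemma}
\begin{proof}
Condition on $I$. By symmetrization, the suprema of $|\sum_{I}(f(z_i)-Pf)|$ and $|\sum_If(z_i')|$ have expectation at most $2|I|R_{|I|}\le2(|I|+k)R_k$. Likewise $\E\sup_f|\widehat Qf|\le2R_n\le4R_k$. The remaining errors come from the differences between $|I|$, $\eta n$ and $k$. They are $\lesssim b\,(\big||I|-\eta n\big|+1)/k$, which has $L^2$ norm $\lesssim b/\sqrt k\lesssim R_k$. For a kernel class, $b\le2$ and the sums consist of independent centered vectors of norm at most $2$. This gives the second moments.
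\end{proof}

An \emph{$a$-net} of $\G$ on a finite set of points is a subset of $\G$ that approximates every member within $a$ at each of the points.

\begin{lemma}[Nets]\label{lem:net}
Suppose that $\Gamma\ge\sqrt t\,R_t$ and $a>8R_t$ for some $t$, and that $a\ge\Gamma/n$. On any set of at most $2n$ points, $\G$ has an $a$-net of log-cardinality at most $H(a):=C\Gamma^2L^2/a^2$, where $C$ is absolute.
\end{lemma}
\begin{proof}
Points $w_1,\dots,w_d$ are shattered with margin $\gamma$ if there are levels $r_i$ such that, for all signs $s_i$, some $f\in\G$ has $s_i(f(w_i)-r_i)\ge\gamma$ for all $i$. Let $\gamma=a/8>R_t$. Then $d<t$, since otherwise $R_t\ge\gamma$. As in \cite{sst}, repeat each point $q=\lfloor t/d\rfloor\ge t/(2d)$ times. This gives $tR_t\ge\gamma d\sqrt{q/2}\ge\gamma\sqrt{dt}/2$, so $d\le256\,\Gamma^2/a^2$.

We now use the following consequence of \cite[Theorem 12.8]{ab}. If a $[-b,b]$-valued class shatters at most $d$ points with margin $a/8$, then on $N$ points it has an $a$-net of log-cardinality $\lesssim(1+d)\log^2(2+Nb/a)$. By \eqref{eq:basic}, $b\le\sqrt2\,\Gamma\le\sqrt2\,na$. The claim follows when $a\le b$. When $a>b$, the set $\{0\}$ is a net.
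\end{proof}

\begin{lemma}[Few large scores]\label{lem:count}
Let $w_1,\dots,w_n$ be i.i.d.\ from $Q$. Under the conditions of Lemma~\ref{lem:net}, with probability at least $1-n^{-3}$, every $f\in\G$ satisfies
\[
\#\{i:|f(w_i)|>3a\}\lesssim n\,Q(|f|>a)+H(a).
\]
\end{lemma}
\begin{proof}
We may assume $a\le b$, so that $H(a)\gtrsim L^2$. Let $X(f)$ be the count on the left. Let $Y(f)=\#\{i:|f(w'_i)|>a\}$ for an independent sample $w'$. Suppose that some $f$ has $X(f)>8nQ(|f|>a)+u$. By Markov's inequality, this $f$ satisfies $X(f)>4Y(f)+u$ with probability at least $1/2$ over $w'$.

Condition on the unordered pairs $\{w_i,w_i'\}$, and fix an $a$-net on these $2n$ points. For a net element $g$, let $X'$ and $Y'$ count the points of $w$ and of $w'$ at which $|g|>2a$. If $g$ approximates $f$, then $X'\ge X(f)$ and $Y'\le Y(f)$. The sum $S=X'+Y'$ is fixed by the conditioning. The event $X'>4Y'+u$ forces $S>u$ and $X'-Y'\ge3S/5$. Now $X'-Y'$ is a sum of at most $S$ independent signs, so Hoeffding's inequality bounds the probability of this event by $e^{-u/6}$. The total failure probability is at most $2e^{H(a)-u/6}$. Take $u=6H(a)+6\log(2n^3)$.
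\end{proof}

\section{A proof of Proposition~\ref{prop:unf}}\label{app:unf}

Generate $w_1,\dots,w_n$ i.i.d.\ from $Q$, independently of everything else, and set $z_i=w_i$ for $i\notin I$. Then
\[
\E[\Tunf(f)-Pf\mid w]=\frac{1-\eta}{\eta}\cdot\frac1n\sum_{i=1}^nf(w_i).
\]
Jensen's inequality gives both lower bounds. For the upper bound, $\Tunf-T_{\rm cl}=\frac1{\eta n}\sum_{i\notin I}(f(w_i)-f(z_i'))$. Adding the centered terms with $i\in I$ can only increase the expected supremum, which is therefore at most $2G_n/\eta$. Lemma~\ref{lem:clean} completes the proof. \qed

\section{A proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

Write $\Phi_i=\Phi(z_i)$.

\textbf{Step 1: Running time.} A replacement changes $\|T-\mu_A\|^2$ by
\[
-\frac2k(\ell_j-\ell_i)+\frac{\|\Phi_j-\Phi_i\|^2}{k^2}<-\frac4{k^2}.
\]
Since $\|T\|\le1+2/\eta$ and $\|\mu_A\|\le1$, this objective stays in an interval of length $4\|T\|+1\le13/\eta$. There are at most $13k^2/(4\eta)\le13\eta n^2$ replacements.

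\textbf{Step 2: A deterministic inequality.} Let $A$ be the final set and $v=\mu_{I^*}-\mu_A$. Match the elements of $I^*\setminus A$ with those of $A\setminus I^*$. Summing the stopping condition over the matching gives $\langle T-\mu_A,v\rangle\le4/k$.

Write $T=T_{\rm cl}+W$, where $W=\frac1{\eta n}\sum_{i\notin I}(\Phi(z_i)-\Phi(z_i'))$. Fix $J$, and let $\Pi$ project onto the top $J$ eigenvectors of $\Sigma$. Put
\[
U=\mu_{I^*}-T_{\rm cl}-\Pi W,\qquad M=\max_{j\le n}|\langle W-\Pi W,\Phi_j\rangle|.
\]
The vector $v$ is a difference of two averages of the $\Phi_j$. Hence
\[
\|v\|^2=\langle T-\mu_A,v\rangle+\langle U,v\rangle-\langle W-\Pi W,v\rangle\le\frac4k+\|U\|\|v\|+2M,
\]
and so $\|v\|^2\le8/k+\|U\|^2+4M$.

\textbf{Step 3: The noise.} We have $\E\|\Pi W\|^2\le2(\lambda_1+\dots+\lambda_J)/m$. With Lemma~\ref{lem:clean}, this gives $\E\|U\|^2\lesssim1/k+(\lambda_1+\dots+\lambda_J)/m$.

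To bound $M$, fix $j$ and condition on $I$ and $z_j$. In $\langle W-\Pi W,\Phi_j\rangle$, every term has magnitude at most $2/(\eta n)$, including the term $i=j$ if it is present. The terms with $i\ne j$ are independent and centered, with total variance at most $2\lambda_{J+1}/m$. Bernstein's inequality and a union bound over $j$ give
\[
\E M\lesssim\sqrt{L\lambda_{J+1}/m}+L/k.
\]
Since $\ERR(A)\le\|v\|+\ERR(I^*)$ and $J$ is arbitrary, part (a) follows.

\textbf{Step 4: The hard class.} Choose disjoint arcs of the circle $[0,1)$ with lengths $\lambda_j$. Let $h_j(x,y)$ be $+1$ or $-1$ when $x-y\bmod1$ lies in the first or second half of arc $j$, and $0$ otherwise. Put $\Phi=(h_j)_j$. Then $\|\Phi\|\le1$, $Q\Phi=0$ and $\Sigma={\rm diag}(\lambda_j)$. Every density below is a function of $x-y$, so it has uniform marginals.

\textbf{Step 5: The term $1/(\eta n)$.} Let $P_\pm$ have density $(|h_1|\pm ah_1)/\lambda_1$ with $a=1/(4\sqrt{\eta n})$. Then $P_\pm h_1=\pm a$ and ${\rm KL}(P_+\|P_-)\le8a^2$. By convexity, the divergence between the two datasets is at most $8\eta na^2=1/2$. By Pinsker's inequality, every test errs with average probability at least $1/4$. So the risk is at least $a/4$.

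\textbf{Step 6: The term $\Psi$.} Put $s_j=\sqrt{\lambda_j/m}$. Take numbers $0\le a_j\le s_j/4$ with $\sum_ja_j\le1/2$. For signs $\omega_j$, let $P_\omega$ have density
\[
1-\sum_ja_j+\sum_j\frac{a_j}{\lambda_j}\big(|h_j|+\omega_jh_j\big)\;\ge\;\frac12.
\]
Then $P_\omega h_j=\omega_ja_j$. Flipping $\omega_j$ changes the law of one observation by at most $8\eta^2a_j^2/\lambda_j\le1/(2n)$ in $\chi^2$ divergence. Under a uniform prior, the sign of any estimate of $P_\omega h_j$ is therefore wrong with probability at least $1/4$. Let $S=\sum_ja_j^2$, and let $X\le S$ be the sum of $a_j^2$ over the wrong signs. Then $\E\,\ERR\ge\E\sqrt X\ge\E X/\sqrt S\ge\sqrt S/4$.

If $s_1>1$, take $a_1=1/4$ and all other $a_j=0$, so that $S=1/16$. Otherwise let $J$ be the first index with $s_1+\dots+s_J\ge1$, or $J=D$ if there is none. Take $a_j=s_j/4$ for $j\le J$, and $a_j=0$ afterwards. Then $\sum_j a_j\le1/2$. Moreover $s_{J+1}\le\sum_{j\le J}s_j^2$, because either $s_{J+1}=0$ or $s_{J+1}\le s_{J+1}\sum_{j\le J}s_j$. Hence $\Psi(m)\le2\sum_{j\le J}s_j^2=32S$. Together with Step 5, this proves (b). \qed

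\section{A proof of Theorem~\ref{thm:loop}}\label{app:loop}

We have $b\le R$, so $\ERR(T_\tau)\le3R/\eta$. This implies \eqref{eq:loop} when $\tau<3R/n$. Assume $\tau\ge3R/n$. Taking $t$ large, Lemmas~\ref{lem:net} and~\ref{lem:count} apply with $\Gamma=R$ to every $a\ge R/n$.

\textbf{Step 1: Reduction to mismatched pairs.} Thresholding changes each clean term by at most $2\tau$. For $i\notin I$, the points $z_i$ and $z_i'$ are exchangeable. Lemma~\ref{lem:clean} and symmetrization give
\[
\E\,\ERR(T_\tau)\lesssim R_k+\tau+\frac{\E\,\Rad(\mathcal V)}{\eta n},\qquad\mathcal V=\big\{(\St_\tau f(w_i))_{i\le n}:f\in\G\big\},
\]
where the $w_i$ are i.i.d.\ from $Q$.

\textbf{Step 2: Sparsity.} Apply Lemma~\ref{lem:count} with $a=\tau/3$. With probability at least $1-n^{-3}$, every vector in $\mathcal V$ has at most $s$ nonzero entries, where $s\lesssim n\delta(\tau/3)+R^2L^2/\tau^2$. The complementary event contributes at most $R$ to $\E\,\Rad(\mathcal V)$.

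\textbf{Step 3: Chaining.} Take nets of $\G$ at the scales $a_l=2^{-l}R\ge R/n$, starting from $\{0\}$ at $l=0$. Let $f_l$ approximate $f$ at scale $a_l$. The vector $\St_\tau f_l-\St_\tau f_{l-1}$ has at most $2s$ nonzero entries, each of magnitude at most $3a_l$. It takes at most $e^{2H(a_l)}$ values. By Massart's lemma, each of the $O(L)$ levels contributes $\lesssim a_l\sqrt{sH(a_l)}\lesssim RL\sqrt s$. The final remainder contributes at most $2R$. Thus $\E\,\Rad(\mathcal V)\lesssim RL^2\sqrt s+R$, which gives \eqref{eq:loop}.

\textbf{Step 4: The two cases.} For (a), substitute $\delta(\tau/3)\le9\sigma^2/\tau^2$. For (b), the threshold ensures $\delta(\tau/3)\le\eta$.

For optimality in (a), apply Theorem~\ref{thm:kernel}(b) with $\lfloor R^2/\sigma^2\rfloor$ eigenvalues equal to $\sigma^2/R^2$, and multiply the class by $R$. It then has $Qf=0$, $Qf^2\le\sigma^2$ and $R_t\le R/\sqrt t$. Every estimator has worst-case expected error
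\[
\gtrsim\min\left\{R,\ \frac R{\eta\sqrt n},\ \frac R{\sqrt{\eta n}}+\sqrt{\frac{R\sigma}{\eta\sqrt n}}\right\}.
\]
The threshold $\infty$ attains the first entry. The threshold $0$ attains the second, by Proposition~\ref{prop:unf} and $G_n\le 2R/\sqrt n$. The threshold $\tau$ attains the third up to $L^{3/2}$. \qed

\section{A proof of Theorem~\ref{thm:main}}\label{app:main}

Steps 1 and 2 together give the lower bound. The reference sample carries no information about $P$, so we ignore it there. Steps 3 to 7 give the upper bound.

\textbf{Step 1: The risk is at least $R_k/16$.} Fix points $w_1,\dots,w_{2k}$ and draw uniform signs $\omega_i$. A draw from $P_\omega$ picks a uniform index $i$. It returns $w_i$ if $\omega_i=1$, and a draw from $Q$ otherwise. Let $U$ be the set of indices that no clean observation picks. Each index lies in $U$ with the same probability, which is at least $1-\eta n/(2k)\ge1/2$.

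Form $\omega'$ by resampling the signs in $U$. The data have the same joint law with $\omega'$ as with $\omega$. For any estimator, the triangle inequality gives
\[
2\,\E\,\ERR\ge\E\|P_\omega-P_{\omega'}\|_\F=\E\sup_f\Big|\frac1{2k}\sum_i\omega_i\,\ind\{\omega_i\ne\omega_i'\}\,f(w_i)\Big|.
\]
The indicators are jointly independent of $\omega$ and have a common mean of at least $1/4$. Apply Jensen's inequality to them and optimize the points. The minimax risk is at least $R_{2k}/8\ge R_k/16$.

\textbf{Step 2: The risk is at least $B(m)/32$.} Let $P_1,\dots,P_N$ be $\eps$-separated as in the definition of $B(m)$. Use the clean laws $Q+(P_i-Q)/4$, which are $\eps/4$-separated. One observation has $\chi^2$ divergence at most $(\log N)/(16n)$ from $Q$. So the dataset has divergence at most $N^{1/16}-1\le N/16$ from $Q^n$. By Cauchy--Schwarz, a test with disjoint decision regions $A_i$ has average success probability at most
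\[
\frac1N\sum_i\Big(Q^n(A_i)+\sqrt{Q^n(A_i)\,N/16}\Big)\le\frac1N+\frac14\le\frac34.
\]
Thus the error is at least $\eps/8$ with probability at least $1/4$.

\textbf{Step 3: A family of norms.} If $R_k=0$, all centered models vanish and there is nothing to prove. Otherwise put $\eps=2(R_k+B(m))$ and $\rho=18\eps$. Let $J\ge0$ be the least integer with $4^J\ge k$. For $0\le j\le J$, set $\chi_j=4^{j-1}/m$, which is at most $2n$. With norms taken in $L^p(Q)$, define
\[
\|f\|_{(j)}=\min_{f=u+v}\big(\|u\|_\infty+\sqrt{\chi_j}\,\|v\|_2\big)=\min_{\tau\ge0}\big(\tau+\sqrt{\chi_j}\,\|\St_\tau f\|_2\big).
\]
These are equivalent norms on $L^2(Q)$, and $\|f\|_{(j+1)}\le2\|f\|_{(j)}$. The dual unit ball is
\[
K_j=\{p:\|p\|_1\le1,\ \|p\|_2^2\le\chi_j\}.
\]
For $p\in K_j$ with positive and negative parts $p_\pm$, the functions $1+p_\pm-Qp_\pm$ are densities of laws $P^\pm$ with $\chi^2(P^\pm\|Q)\le\chi_j$. Since the models are centered, $Q[pf]=P^+f-P^-f$ for $f\in\G$. We draw two conclusions.
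\begin{itemize}
\item[(i)] Every $f\in\G$ has $\|f\|_{(0)}\le\eps$. Indeed $\chi_0\le(\log2)/m$, so $\|P^+-P^-\|_\F\le B(m)$ for all $p\in K_0$.
\item[(ii)] $K_j$ splits into at most $e^{2m\chi_j}$ classes such that $|Q[(p-p')f]|\le4\eps$ for all $f\in\G$ whenever $p,p'$ are in the same class. Indeed, since $\eps>B(m)$, an $\eps$-separated family of laws with $\chi^2\le\chi_j$ has at most $e^{m\chi_j}$ members. A maximal such family covers these laws at radius $\eps$. Classify $p$ by the members nearest to $P^+$ and $P^-$.
\end{itemize}

\textbf{Step 4: A tree of approximations.} We construct a tree of depth $J$ with nodes in $\G$, root $0$, and at most $\exp(C4^jL)$ nodes at depth $j$. Every $f\in\G$ will have a path $f_0=0,f_1,\dots,f_J$ such that, with $f_{J+1}=f$,
\begin{equation}\label{eq:tree}
\|f_{j+1}-f_j\|_{(j)}\le\rho\qquad(0\le j\le J).
\end{equation}
The \emph{cell} of a node $c$ at depth $j$ is the convex set $E=\{f\in\G:\|f-c\|_{(j)}\le\rho\}$. By (i), the cell of the root is $\G$. So it suffices, for $j<J$, to give $c$ at most $\exp(C'4^jL)$ children that lie in $E$ and whose cells cover $E$.

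\emph{Separation.} For each class $a$ of $K_{j+1}$ from (ii), pick a member $p_a$. Then pick $e_a\in E$ that maximizes $Q[p_ae]$ over $e\in E$ within $\eps$. For $f\in E$ and $p$ in class $a$,
\[
Q[p(f-e_a)]\le Q[p_a(f-e_a)]+8\eps\le9\eps.
\]
By Hahn--Banach, the $\|\cdot\|_{(j+1)}$-distance from $f$ to the convex hull of the $e_a$ equals
\[
\sup_{p\in K_{j+1}}\Big(Q[pf]-\max_aQ[pe_a]\Big)\le9\eps=\rho/2.
\]

\emph{Sampling.} We have $\|e_a-c\|_{(j+1)}\le2\rho$. So $e_a-c=u_a+v_a$ with $\|u_a\|_\infty\le2\rho$ and $\sqrt{\chi_{j+1}}\|v_a\|_2\le2\rho$. Given a convex combination of the $e_a$, sample $s$ indices independently from its weights. The sample average minus the combination is $\bar u+\bar v$, where $\bar u$ and $\bar v$ are the centered averages of the two parts. Then $\sqrt{\chi_{j+1}}\,\E\|\bar v\|_2\le2\rho/\sqrt s$. At almost every point we have $|\bar u|\le4\rho$, and $|\bar u|>\rho/4$ with probability at most $2e^{-s/128}$ by Hoeffding's inequality. Thresholding $\bar u$ at $\rho/4$ gives
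\[
\E\|\bar u+\bar v\|_{(j+1)}\le\frac\rho4+4\rho\sqrt{2\chi_{j+1}}\,e^{-s/256}+\frac{2\rho}{\sqrt s}\le\frac\rho2
\]
for some $s\lesssim L$. Let the children of $c$ be all averages of $s$ of the $e_a$, with repetition allowed. They lie in $E$, their cells cover $E$, and there are at most $\exp(2\cdot4^js)$ of them. This completes the tree.

\textbf{Step 5: From $Q$ to a sample.} Let $w_1,\dots,w_n$ be i.i.d.\ from $Q$. Lemmas~\ref{lem:net} and~\ref{lem:count} apply with $t=k$ and $\Gamma=\sqrt k\,\eps$ to every $a\ge9\eps$. Put $a_l=2^l\cdot9\eps$ for $l\ge1$. Since $b\le\sqrt{2k}\,\eps$, only $O(L)$ of these levels are below $b$. Let $\mathcal E$ be the event that Lemma~\ref{lem:count} holds at all of them. For real $v$,
\[
\St_{54\eps}(v)^2\le36\sum_{l\ge1}a_l^2\,\ind\{|v|>3a_l\},\qquad\sum_{l\ge1}a_l^2\,\ind\{|v|>a_l\}\le\frac{16}3\,\St_{9\eps}(v)^2.
\]
Also $a_l^2H(a_l)\lesssim k\eps^2L^2$. Hence, on $\mathcal E$, every $g\in\G$ satisfies
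\[
\sum_i\St_{54\eps}(g(w_i))^2\lesssim n\|\St_{9\eps}g\|_2^2+k\eps^2L^3.
\]
Let $d_j=f_{j+1}-f_j$ and apply this to $g=d_j/2\in\G$. By \eqref{eq:tree}, $\|\St_{9\eps}g\|_2\le9\eps/\sqrt{\chi_j}$. Also $\sqrt{n/\chi_j}=2^{1-j}\eta n$. Therefore
\begin{equation}\label{eq:l2}
\Big(\sum_i\St_{6\rho}(d_j(w_i))^2\Big)^{1/2}\lesssim\eps k\,2^{-j}+\eps\sqrt k\,L^{3/2}\qquad(0\le j\le J).
\end{equation}

\textbf{Step 6: Thresholded surrogates.} The last differences $d_J$ lie in $2\G$. By Lemma~\ref{lem:net} at scale $9\eps$, they have a $36\eps$-net on $w_1,\dots,w_n$ that consists of such differences and has log-cardinality $\lesssim kL^2$. Let $d_J'$ be the net element approximating $d_J$. On $\mathcal E$, define
\[
\tilde f=\sum_{j<J}\St_{6\rho}(d_j)+\St_{6\rho}(d_J').
\]
Since $f=\sum_{j\le J}d_j$ and $J\lesssim L$, we have $|\tilde f-f|\lesssim\eps L$ at every $w_i$. For $j<J$, the difference $d_j$ is determined by a node at depth $j+1$. Massart's lemma, \eqref{eq:l2} and $2^J\asymp\sqrt k$ give
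\[
\Rad\{(\tilde f(w_i))_i:f\in\G\}\lesssim\sum_{j<J}2^j\sqrt L\,\big(\eps k2^{-j}+\eps\sqrt k\,L^{3/2}\big)+\sqrt k\,L\cdot\eps\sqrt k\,L^{3/2}\lesssim\eps kL^{5/2}.
\]
Outside $\mathcal E$, set $\tilde f=f$. This event has probability $\lesssim Ln^{-3}$, and there $\Rad\le nb\lesssim n^{3/2}\eps$. So the bound $\eps kL^{5/2}$ also holds in expectation.

\textbf{Step 7: The final guarantee.} Condition on $I$. Apply Step 6 separately to $(z_i)_{i\notin I}$ and $(z_i')_{i\notin I}$, each padded to $n$ points by fresh draws from $Q$. Call the two surrogates $\tilde f$ and $\tilde f'$. Consider the vectors with entries $\xi_i(\tilde f(z_i)-\tilde f'(z_i'))$ for $i\notin I$, and $\xi_i\Delta_i(f)$ for $i\in I$. They are feasible in Step 1 of Algorithm~\ref{alg:general} with $\tau\lesssim\eps L$. The clean coordinates add at most $2|I|R_{|I|}\le2(|I|+k)\eps$ to $\Rad$. Hence the value $V$ found by the algorithm satisfies
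\[
\E[V\mid I]\lesssim\eps L^{5/2}(1+|I|/k).
\]

For the algorithm's own choice of $\tau$ and $g$,
\[
\ERR(T)\le\ERR(T_{\rm cl})+\frac{|I|\,\tau}{\eta n}+\frac1{\eta n}\sup_f\Big|\sum_{i\notin I}\xi_ig_i(f)\Big|.
\]
For $i\notin I$, the points $z_i$ and $z_i'$ are exchangeable. Given $I$ and the exchanged data, the signs $(\xi_i)_{i\notin I}$ are therefore still independent and uniform, while $g$ is fixed. So the last supremum has conditional expectation at most $\Rad\{g(f):f\in\F\}$. By Lemma~\ref{lem:clean} and $\E(1+|I|/k)^2\lesssim1$,
\[
\E\,\ERR(T)\lesssim R_k+\E\big[(1+|I|/k)V\big]\lesssim\eps L^{5/2}.
\]
Finally, $I^*$ is a candidate in Step 3 of the algorithm, so
\[
\ERR(A)\le\|P_{I^*}-T\|_\F+\ERR(T)\le\ERR(I^*)+2\,\ERR(T).
\]
Lemma~\ref{lem:clean} gives $\E\,\ERR(A)\lesssim L^{5/2}(R_k+B(m))$ for every $P$. \qed

\end{document}
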